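# Parallel Reinforcement Learning Without a Finite Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $M$ agents acts for $T$ steps, without resets, in its own copy of an unknown Markov Decision Process (MDP) with $S$ states and $A$ actions. Existing guarantees for this problem need every mistake to be reversible. We ask whether a large fleet can replace that requirement. We allow arbitrary transitions, including permanent traps, and assume only that an agent can wait in the start state. For fixed $A\ge2$, all $S\ge3$ and all $T\ge32S$, we show that the minimax total regret is
$$\tilde\Theta\big(T\,M^{S/(S+1)}+M\big),$$
where the hidden factors are powers of $\log M$. Hence a fleet whose size does not depend on the horizon can learn every such MDP. However, its speedup is $M^{1/(S+1)}$ rather than $\sqrt M$. Our algorithm, fleet-PROBE, synchronizes at most $(\log_2M)/(S+1)$ times. The lower bound holds even with communication at every step.

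## I. Introduction

Fleets of vehicles, robots and batteries are often put into service together and learn while they operate. In such systems some decisions cannot be taken back, and their effects may appear only much later. A charging regime, for example, can wear a cell through several stages before any loss of capacity is seen. A single learner cannot protect itself against such a decision. A fleet might, since a few members can try it while the others wait.

Agarwal, Ganguly and Aggarwal [1] study $M$ agents that act in lockstep, without resets, in independent copies of one MDP. They state a total regret bound of $\tilde O(DS\sqrt{MAT})$, where $D$ is the diameter. The assumption $D<\infty$ is inherited from single-agent learning, and the bound is vacuous once $D$ is comparable to $T$. We ask whether a fleet needs this assumption and, if not, how much $M$ agents gain without it.

Nothing can be done if the very first move is forced and irreversible. We therefore assume that one known action keeps an agent in the start state. This turns out to be enough: the regret per agent and per step is $\tilde O(AM^{-1/(S+1)}+1/T)$, uniformly over all transition probabilities. The exponent cannot be improved. By contrast, the same agents deployed one after another would achieve order $M^{-1/2}$ [9]. So the gap comes from having to learn within a single lifetime.

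The exponent has a simple origin. To lose at most $\epsilon$ per step, the fleet can wait only $\epsilon T$ steps. The decisive event may require $S-1$ slow transitions in a row, each with chance about $\epsilon$ in that time. Estimating its rate to relative accuracy $\epsilon$ takes $\epsilon^{-2}$ observations. Hence $\epsilon^{-(S+1)}$ agents are needed.

The main work is to show that no MDP is harder than this. Sacrificing an $\epsilon$ fraction of the agents as scouts gives only the bound $\epsilon^{-(S+3)}$. Two ideas each remove one factor $1/\epsilon$. The first is to explore by *round trips*. A state that is left slowly yields few observations per trip, but trips from it are cheaper by the same factor, so more agents can take one. The second is to follow the plausible MDP whose optimal policy *leaves the start state soonest*. The waiting agents then miss no opportunity, and the departing agents supply a second base for round trips.

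Section II discusses earlier work and Section III fixes the model. Section IV gives the algorithm and Section V its guarantees. Section VI treats a one-round alternative, Section VII gives the lower bound, and Section VIII concludes. The remaining proofs are in the appendices.

## II. Related Works

For one agent without resets, regret bounds depend on the diameter or on the span of the bias [2], [3]. Non-communicating MDPs have been handled by working within a communicating part [4], or by giving the agent a mentor [5]. Dai [6] discusses irrecoverable multichain MDPs and observes that restarts can be viewed as agents in replicas. A state with a waiting action is assumed in [7], for communicating MDPs.

Our techniques are closest to those of horizon-free episodic learning. Li, Wang and Yang [8] explore by enumerating stationary policies and compare finite horizons with discounted ones. They also show that multiplying the horizon by four changes reaching probabilities by a factor at most $\exp(O(S\log S))$. Zhang, Ji and Du [9] obtain regret $\tilde O(\sqrt{S^9A^3M})$ over $M$ episodes of total reward at most one, using concentration of visit counts under stationary policies. We borrow the enumeration, the discounting and this concentration. Both papers learn from complete episodes, whereas our agents must commit before any trajectory has ended.

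Parallel learners have also been studied with staggered arrivals [10], with repeated episodes [11], and for average-reward sample complexity under a bounded bias span [12]. Barnea, Levy and Mansour [13] show that reward-free exploration with few episodic phases needs exponentially many agents. Their bound comes from guessing a sequence of actions. In our lower bound every action's role is known and only one transition probability is uncertain. To our knowledge, no earlier work gives a nontrivial regret bound for lockstep agents without resets that is uniform over all transition probabilities.

Three further ingredients are known. Subadditivity of the squared Hellinger distance is due to Jayram [14]; see also [15]. The resolvent comparison in Appendix A also follows from the matrix-forest theorem [16]. We prove the versions that we need. The power law for early passage through several slow stages goes back to Armitage and Doll [17].

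## III. System Model

Let $\mathcal M=([S],[A],P,\bar r)$ be an MDP with $S,A\ge2$. Playing a pair $z=(s,a)$ gives a reward in $[0,1]$ with mean $\bar r(z)$, and a next state drawn from $P(\cdot|z)$. There are $M\ge3$ agents. All start in the state $o$ and take $T$ steps in lockstep, in independent copies of $\mathcal M$. In a *synchronization round* they exchange information with a server. The algorithm knows $S,A,M,T$, but not $P$ or $\bar r$.

**Assumption 1.** $P(o\,|\,o,1)=1$. Playing action $1$ in state $o$ is called *parking*.

Let $\mathfrak M$ be the class of all MDPs on $[S]\times[A]$ that satisfy Assumption 1. Let $V_h(s)$ be the optimal expected reward in $h$ steps from $s$, so that $0\le V_{h+1}(s)-V_h(s)\le1$. If $r_{i,t}$ is the reward of agent $i$ at time $t$, the regret of an algorithm $\mathscr A$ is
$$\Delta(\mathcal M,\mathscr A,T)=M\,V_T(o)-\mathbb E\sum_{i=1}^M\sum_{t=1}^Tr_{i,t}.$$
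When the diameter $D$ is finite, $V_T(o)$ is within $D$ of $T$ times the optimal gain, which is the benchmark of [1].

Assumption 1 cannot simply be dropped. Suppose two actions at $o$ lead, in unknown order, to absorbing states with rewards $0$ and $1$. Then every algorithm has regret at least $M(T-1)/2$ for one of the two orders.

## IV. fleet-PROBE Algorithm

**Parameters.** Let $n=\lfloor M/3\rfloor$, $\iota=4\ln M$, and
$$K_*=\min\Big\{T,\ \frac1A\Big(\frac{n}{10^7S^4\iota}\Big)^{1/(S+1)}\Big\}.$$
If $K_*<32$, the agents act arbitrarily. Otherwise let $K$ be the largest power of two not exceeding $K_*$, so that
$$n\ge10^7S^4\iota\,(AK)^{S+1}.\tag{1}$$
Set
$$\tau=T/K\ge1,\qquad W=\lceil2\tau\iota\rceil,\qquad J=\log_2K-4,\qquad q_j=2^{j-1}/K.$$
Fix three disjoint *teams* of $n$ agents each.

**Runs.** For $x\ge1$ let $\gamma_x=x/(x+1)$. An *$x$-run* is a trajectory whose number of steps $\zeta$ is drawn independently, with $\mathbb P(\zeta\ge k)=\gamma_x^k$. Thus $\mathbb E\zeta=x$.

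Let $\Sigma$ be the set of the $A^S$ deterministic stationary policies, and let $P^\sigma$ be the transition matrix of $\sigma\in\Sigma$. Define
$$G_x^\sigma=\sum_{k\ge0}\gamma_x^{k+1}(P^\sigma)^k=\big((1+1/x)I-P^\sigma\big)^{-1},\qquad y^\sigma(b)=\frac{G_T^\sigma(b,b)}{K\,G_\tau^\sigma(b,b)}.$$
The entry $G_x^\sigma(u,s)$ is the expected number of steps that an $x$-run of $\sigma$ from $u$ plays in state $s$. The number $y^\sigma(b)$ will be the fraction of agents that can afford a round trip from $b$.

**Confidence set.** The server uses only the steps recorded by Algorithm 2 below, ordered by round, then by agent, then by time. A recorded reward $r$ is replaced by a Bernoulli$(r)$ draw, so the data are discrete.

Let $N(z)$ be the number of samples of $z$. If $N(z)\ge1$, let $\tilde N(z)$ be the largest power of two not exceeding $N(z)$. Let $\hat P(\cdot|z)$ and $\hat r(z)$ be the empirical estimates from the first $\tilde N(z)$ samples. The set $\mathscr C$ consists of all $\mathcal M'\in\mathfrak M$ such that, for every sampled $z$ and every $s'$,
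$$\Big|\sqrt{P'(s'|z)}-\sqrt{\hat P(s'|z)}\Big|\le\sqrt{\iota/\tilde N(z)},\qquad|\bar r'(z)-\hat r(z)|\le\sqrt{\iota/\tilde N(z)}.\tag{2}$$
This set is never empty, and initially it equals $\mathfrak M$. It is broadcast after every round. Throughout, primes mark quantities computed in $\mathcal M'$.

**Algorithm 1: fleet-PROBE at agent $i$**

1. If $i$ is in team 1, call PROBE$(o)$. In either case, park for $W$ steps.
2. If $i$ is in team 2, call PROBE$(o)$. In either case, park for $W$ steps.
3. For epochs $j=1,\dots,J+1$:
   - Follow the policy $\alpha_j$ for $t_j$ steps, or until a state $v\ne o$ is reached.
   - If such a $v$ is reached, call PROBE$(v)$ provided that $i$ is in team 3 and $j\le J$. Then resume $\alpha_j$, complete its $h_j$ steps, and halt.
   - Otherwise, halt if $t_j=h_j$, and park for $W$ steps if not.

**Algorithm 2: PROBE$(b)$**

1. Draw $\sigma$ uniformly from $\Sigma$.
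2. With probability $\inf_{\mathcal M'\in\mathscr C}y'^{\sigma}(b)$, make the following *trip*:
   - Perform a $\tau$-run of $\sigma$, recording its first $\min\{\zeta,W\}$ steps.
   - Continue with $\sigma$ until the state is $b$. This takes no steps if the run ended in $b$.

**Algorithm 3: PLAN$(h,q)$ at the server**

1. For each $\mathcal M'\in\mathscr C$, let $\pi_{\mathcal M'}$ be its optimal deterministic Markov policy for $h$ steps, with ties broken by a fixed rule.
2. Let $t(\mathcal M')$ be the least $t\le h$ such that, in $\mathcal M'$, this policy leaves $o$ within $t$ steps with probability at least $q$. Put $t(\mathcal M')=\infty$ if there is no such $t$.
3. Choose $\mathcal M'\in\mathscr C$ minimizing $t(\mathcal M')$. If the minimum is infinite, return $(\pi_{\mathcal M'},h)$.
4. Otherwise let $t=t(\mathcal M')$ and return $(\alpha,t)$. Here $\alpha$ follows $\pi_{\mathcal M'}$, except that an agent that has not yet left $o$ parks in step $t$ with some probability. That probability is chosen so that, in $\mathcal M'$, $\alpha$ leaves $o$ within $t$ steps with probability exactly $q$.

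The server synchronizes at times $W$, $2W$, and $2W+\sum_{l\le j}(t_l+W)$ for $j\le J$. It sets $h_1=T$ and $h_{j+1}=h_j-t_j$, and stops if this reaches zero. At the start of epoch $j$ it broadcasts $(\alpha_j,t_j)$. This pair is PLAN$(h_j,q_j)$ for $j\le J$, and PLAN$(h_j,2)$ for $j=J+1$. The last call always returns $t_j=h_j$.

Each agent calls PROBE at most once and is on schedule until it does. Its record is therefore complete by the next round, when it is uploaded. An agent delayed by a trip executes the stored plans late.

The steps played under the policies $\alpha_j$ are called *main steps*. A trip ends where it began, so the main steps of an agent form an ordinary $T$-step trajectory from $o$. The real process is cut off at time $T$. In the analysis we let it continue, and if a trip never ends we generate the remaining main steps as if it had. This changes nothing before time $T$.

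## V. Results for fleet-PROBE

We first state the guarantees. The letters $C$ and $c$ denote positive absolute constants.

**Theorem 1.** For every $\mathcal M\in\mathfrak M$ and $T\ge1$,
$$\Delta(\mathcal M,\text{fleet-PROBE},T)\le C\big(A\,T\,M^{S/(S+1)}+M\big)\ln^3M.$$

**Theorem 2.** fleet-PROBE uses at most $(\log_2M)/(S+1)$ synchronization rounds, and each agent uploads at most once.

*Proof.* There are at most $J+2\le\log_2K$ rounds, and $K^{S+1}\le M$ by (1). An agent uploads only the record of its trip. ∎

We now state the lemmas behind Theorem 1, assuming $K_*\ge32$. The first two show that $y^\sigma(b)$ governs both the price of a trip and its value.

**Lemma 1.** In every MDP, $1/K\le y^\sigma(b)\le1$. The duration $\Lambda$ of a trip from $b$ with policy $\sigma$ satisfies $\mathbb E\min\{\Lambda,T\}\le3\tau/y^\sigma(b)$.

**Lemma 2.** For every $\sigma\in\Sigma$, $B\subseteq[S]$, $u\in B$ and $s\in[S]$,
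$$G_T^\sigma(u,s)\le K^{S+1-|B|}\sum_{b\in B}y^\sigma(b)\,G_\tau^\sigma(b,s).$$

Thus each additional base $b$ saves a factor $K$. The next lemma shows that the widths in (2) suffice, although they do not depend on $T$.

**Lemma 3.** With probability at least $1-M^{-2}$, no $\tau$-run is longer than $W$, and $\mathcal M\in\mathscr C$ after every round.

We measure the remaining uncertainty as follows. Let $f(u,s)$ be the largest probability, over all policies, that a $T$-run from $u$ is in state $s$ at some time. For $z=(s,a)$, let $g(z)$ be the largest expected number of plays of $z$ in a $T$-run from $s$.

Maximizing the number of plays of $z$ is a discounted control problem. Hence some $\sigma_z\in\Sigma$ is optimal from all states at once [18, Ch. 6]. It satisfies $\sigma_z(s)=a$ and $G_T^{\sigma_z}(u,s)=f(u,s)g(z)$. With $\beta=8S\iota$ and $\beta/0=\infty$, define
$$\varepsilon(z)=\min\Big\{\frac1{g(z)},\frac\beta{N(z)}\Big\},\qquad\eta(u)=\sum_{z=(s,a)}f(u,s)\,g(z)\,\varepsilon(z).$$
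Concatenating policies gives $f(o,s)\ge f(o,v)f(v,s)$, and so
$$\eta(o)\ge f(o,v)\,\eta(v).\tag{3}$$

For discrete laws, write $H^2(\mathbb P,\mathbb P')=\sum_\omega\big(\sqrt{\mathbb P(\omega)}-\sqrt{\mathbb P'(\omega)}\big)^2$.

**Lemma 4.** Let $\mathcal M,\mathcal M'\in\mathscr C$. Fix a start state $u$ and a randomized policy that depends on past states and actions. Let $H_k$ be the Hellinger distance between the laws of $(s_1,a_1,\dots,a_k,s_{k+1})$ in the two MDPs, and write $z_t=(s_t,a_t)$. Then:

1. $H_k\le4\sqrt{\eta(u)}$ for all $k\le T$.
2. $\mathbb E\sum_{t\le T}|\bar r(z_t)-\bar r'(z_t)|\le3T\eta(u)+1$.
3. If $\eta(u)\le1/50$, then $y'^\sigma(u)\ge y^\sigma(u)/4$ for all $\sigma\in\Sigma$.

Next consider an epoch of length $t$ with $h$ main steps remaining. Let $E$ be the event that the agent leaves $o$ within $t$ steps. For a policy $\pi$ started at $o$, put
$$F(\pi)=\mathbb E^\pi\Big[\sum_{k\le t}\bar r(z_k)+\mathbf 1_E\sum_{t<k\le h}\bar r(z_k)+\mathbf 1_{E^c}V_{h-t}(o)\Big].\tag{4}$$
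This is the value of an $h$-step policy, so $F(\pi)\le V_h(o)$.

**Lemma 5.** If $\mathcal M\in\mathscr C$ and $(\alpha,t)=\mathrm{PLAN}(h,q)$, then
$$V_h(o)-F(\alpha)\le8+108\,T\eta(o)+24\,T\sqrt{q\,\eta(o)}.$$

The last lemma says that the uncertainty halves each time the departure probability doubles.

**Lemma 6.** With probability at least $1-1/M$, we have $\mathcal M\in\mathscr C$ after every round, and every executed epoch $j\le J+1$ starts with
$$\eta(o)\le\frac1{1000\,SK^2q_j}.\tag{5}$$

Lemmas 1–6 are proved in Appendices A–E.

*Proof of Theorem 1.* Suppose $K_*\ge32$ and fix an agent. If it takes $d$ steps that are not main steps, at most $\min\{d,T\}$ of its main steps fall after time $T$. Its regret therefore has four sources.

**1. Regret from parking.** The agent parks for at most $(J+2)W$ steps outside its main steps.

**2. Regret from the trip.** If $\mathcal M\in\mathscr C$ when PROBE$(b)$ is called, the trip is made with probability at most $y^\sigma(b)$. By Lemma 1, its expected cost is at most $3\tau$.

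**3. Regret from planning in a wrong MDP.** Let $I_j$ indicate that epoch $j$ is executed and that the agent did not leave $o$ in an earlier epoch. Let $\Psi_j$ be the random variable inside (4) for that epoch. The last executed epoch has $t_j=h_j$, so telescoping gives
$$V_T(o)-\sum_{\text{main steps}}\bar r(z_k)=\sum_jI_j\big(V_{h_j}(o)-\Psi_j\big).$$
Given everything generated before epoch $j$, the mean of $\Psi_j$ is $F(\alpha_j)$.

Suppose the epoch starts with $\mathcal M\in\mathscr C$ and (5). Then $\eta(o)\le1/K$ and $q\,\eta(o)\le1/K^2$, where $q$ is the argument of PLAN. This includes the last epoch, where $q=2$ and $q_{J+1}=1/16$. By Lemma 5, the epoch costs at most $140\tau$.

**4. Regret when the estimates fail.** By Lemma 6, the conditions in parts 2 and 3 fail with probability at most $1/M$. The trip and each epoch cost at most $T$. This adds at most $(J+2)T/M\le(J+2)\tau$.

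The four parts sum to at most $C\tau\ln^2M$, and $\tau\le2T/K_*$. If instead $K_*<32$, the regret of the agent is at most $T\le32T/K_*$. Finally, $S^{4/(S+1)}$ is bounded, so
$$1/K_*\le1/T+CA\,M^{-1/(S+1)}\ln M.$$
Summing over the $M$ agents proves the theorem. ∎

## VI. Naive Approach: A Single Synchronization

For comparison, consider sending scouts once and then committing. Replace $K_*$ by
$$\min\Big\{T,\ \big(n/(10^7S^4\iota A^{S+1})\big)^{1/(S+3)}\Big\},$$
and define $K,\tau,W$ from it as before. The agents execute line 1 of Algorithm 1, synchronize, and follow PLAN$(T,2)$.

**Theorem 3.** This algorithm uses one round. On every $\mathcal M\in\mathfrak M$, its regret is at most $C\big(ATM^{(S+2)/(S+3)}+M\big)\ln^2M$.

*Proof.* The case $K_*<32$ is trivial as before. Otherwise (1) holds with an extra factor $K^2$. The analysis of the first round in Appendix E then gives $\mathcal M\in\mathscr C$ and $\eta(o)\le1/(2K^2)$ with probability at least $1-1/M$. By Lemmas 1 and 5, each agent loses at most $W+3\tau+140\tau+T/M$. Substituting $\tau\le2T/K_*$ gives the bound. ∎

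So one round already makes the average regret vanish as $M$ and $T$ grow.

## VII. Lower Bound

**Theorem 4.** Let $S\ge3$, $A\ge2$ and $T\ge32S$. For every algorithm, even one that synchronizes at every step, some $\mathcal M\in\mathfrak M$ has
$$\Delta(\mathcal M,\mathscr A,T)\ge c\,\big(TM^{S/(S+1)}+SM\big).$$

*Proof outline.* Parking pays a safe reward. Leaving starts a chain of $S-2$ slow, unrewarded stages. The chain ends in a rewarding state, from which the agent falls back to the first stage at an unknown rate. The safe reward is tuned so that this rate decides between leaving at once and never leaving. Waiting long enough to learn the rate is itself costly. Appendix F gives the complete proof. ∎

The rewards in these instances are deterministic and known. The instances can also be made communicating, by mixing every transition other than parking with an arbitrarily small uniform jump. For fixed $M$ and $T$, this changes the regret of every algorithm by an arbitrarily small amount. Hence Theorems 1 and 4 also identify the best diameter-free guarantee over the communicating MDPs in $\mathfrak M$.

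## VIII. Conclusion

A fleet that can wait at its start state does not need a finite diameter. Its minimax regret is $TM^{S/(S+1)}+M$, up to a factor $O(A\log^3M)$, and logarithmically many synchronizations attain this rate. In particular, losing at most $\epsilon$ per agent and per step requires $(c/\epsilon)^{S+1}$ agents in the worst case.

We have not determined the dependence on $A$ or the least number of rounds. The server also optimizes over the whole confidence set, and we make no claim of computational efficiency. These three points are left for future work.

## Appendix A. Proofs of the Bounds on Trips

Fix $\sigma$ and drop it from the notation.

*Proof of Lemma 1.* Let $R\in\{1,2,\dots,\infty\}$ be the return time to $b$. By renewal, $G_x(b,b)=\gamma_x/(1-\mathbb E\gamma_x^R)$, and so
$$\frac{x}{G_x(b,b)}=\mathbb E\sum_{0\le k<R}\gamma_x^k.$$
Thus both $G_x(b,b)$ and $x/G_x(b,b)$ are nondecreasing in $x$. This gives $1/K\le y(b)\le1$.

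Write $\Lambda=\zeta+\Lambda_0$, where $\Lambda_0$ is the time needed to reach $b$ after the run. The run ends in a state with law $G_\tau(b,\cdot)/\tau$. If that state is $u$, the mean of $\gamma_T^{\Lambda_0}$ is $G_T(u,b)/G_T(b,b)$. The resolvent identity $G_T-G_\tau=(1/\tau-1/T)G_\tau G_T$ now gives
$$\mathbb E\gamma_T^{\Lambda_0}=\frac{(G_\tau G_T)(b,b)}{\tau\,G_T(b,b)}\ge1-\frac{G_\tau(b,b)}{G_T(b,b)}=1-\frac1{Ky(b)}.$$
The function $k\mapsto1-\gamma_T^k$ is increasing and concave, and is at least $1/2$ at $k=T$. Hence $\min\{k,T\}\le2T(1-\gamma_T^k)$. Therefore $\mathbb E\min\{\Lambda,T\}\le\tau+2\tau/y(b)\le3\tau/y(b)$. ∎

*Proof of Lemma 2.* We first show that every substochastic matrix $Q$ on a set $U$ satisfies, entrywise,
$$\big((1+1/T)I-Q\big)^{-1}\le K^{|U|}\big((1+1/\tau)I-Q\big)^{-1}.\tag{6}$$
For $\kappa\in\{1/T,1/\tau\}^U$, let $G=(\operatorname{diag}(1+\kappa)-Q)^{-1}$. This matrix counts the expected steps of the chain $Q$ when, before each step from $u$, it is stopped with probability $\kappa_u/(1+\kappa_u)$. In particular $G(j,j)\le T$.

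If $p$ is the probability of reaching $j$ from $u$, then $G(u,j)=pG(j,j)$ and $G(u,s)\ge pG(j,s)$. Hence $G(u,j)G(j,s)\le G(j,j)G(u,s)$.

Raise one coordinate $\kappa_j$ from $1/T$ to $1/\tau$, and put $d=1/\tau-1/T$. By the Sherman–Morrison formula, the new $(u,s)$ entry is
$$G(u,s)-\frac{d\,G(u,j)G(j,s)}{1+d\,G(j,j)}\ge\frac{G(u,s)}{1+d\,G(j,j)}\ge\frac{G(u,s)}K.$$
Raising all coordinates in turn proves (6).

If $s\in B$, the lemma follows from $G_T(u,s)\le G_T(s,s)=Ky(s)G_\tau(s,s)$. Otherwise let $U=[S]\setminus B$ and $X_x=P_{BU}\big((1+1/x)I-P_{UU}\big)^{-1}$. The $(B,U)$ block of the identity $G_x\big((1+1/x)I-P\big)=I$ reads
$$G_x(u,s)=\sum_{b\in B}G_x(u,b)X_x(b,s).$$
In particular $G_\tau(b,b)X_\tau(b,s)\le G_\tau(b,s)$ for $b\in B$. Using $G_T(u,b)\le G_T(b,b)$ and (6),
$$G_T(u,s)\le\sum_{b\in B}Ky(b)G_\tau(b,b)\,K^{|U|}X_\tau(b,s)\le K^{|U|+1}\sum_{b\in B}y(b)G_\tau(b,s).\qquad∎$$

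## Appendix B. Bound on the Probability That $\mathcal M\notin\mathscr C$

*Proof of Lemma 3.* There are at most $M$ runs. Each is longer than $W$ with probability at most $e^{-W/(\tau+1)}\le e^{-\iota}$.

Let $\mu^\sigma(s)=G_\tau^\sigma(s,s)/\gamma_\tau$. By the strong Markov property, the number of steps that a $\tau$-run of $\sigma$ plays in $s$, given that it is positive, is geometric on $\{1,2,\dots\}$ with mean $\mu^\sigma(s)$. A geometric variable $X$ with mean $\mu$ satisfies, for $a>0$,
$$\mathbb P(X\le a)\le a/\mu,\qquad\mathbb P(X\ge a)\le\mu/a.\tag{7}$$
So, except with probability $2MSe^{-\iota}$, every such positive count lies in $[\mu^\sigma(s)e^{-\iota},\mu^\sigma(s)e^\iota]$.

Suppose neither exception occurs. At any round, fix a sampled pair $z=(s,a)$, and let $\sigma$ be the policy of the run that has contributed most to $N(z)$. Then
$$\tfrac12\mu^\sigma(s)e^{-\iota}\le\tilde N(z)\le M\mu^\sigma(s)e^\iota.$$
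This interval contains at most $4\iota$ powers of two. Hence $\tilde N(z)$ always lies in a deterministic set of size at most $4\iota A^S$.

Whether a step is recorded is decided before its outcome is drawn, and the runs of one round can be generated one after another. So the samples of $z$ may be taken to be an initial segment of an i.i.d. sequence. Fix the length of the segment. The Chernoff bound, with $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$, and Hoeffding's inequality show that $\mathcal M$ violates (2) at $z$ with probability at most $3Se^{-\iota}$.

By a union bound and (1), the total failure probability is at most
$$\big(M+2MS+12S^2A^{S+1}\iota\big)e^{-\iota}\le M^{-2}.\qquad∎$$

## Appendix C. Proof of the Accuracy Bounds

*Proof of Lemma 4.* Let $\ell(z)=H^2(P(\cdot|z),P'(\cdot|z))$. By (2), both $\ell(z)$ and $(\bar r(z)-\bar r'(z))^2$ are at most $\beta/N(z)$. Let $\mathcal R=\{z:N(z)\le\beta g(z)\}$, so that
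$$\eta(u)=\sum_{z\notin\mathcal R}f(u,s)g(z)\frac\beta{N(z)}+\sum_{z\in\mathcal R}f(u,s).\tag{8}$$

**Part 1.** In the true MDP, define
$$\xi_t=\sqrt{\frac{P'(s_{t+1}|z_t)}{P(s_{t+1}|z_t)}},\qquad Z_k=\prod_{t\le k}\xi_t\mathbf 1\{z_t\notin\mathcal R\}.$$
Then $H_k^2=2-2\,\mathbb E\prod_{t\le k}\xi_t\le2-2\,\mathbb EZ_k$. Given the past and $z_t$, we have $\mathbb E\xi_t=1-\ell(z_t)/2$ and $\mathbb E(\xi_t-1)^2\le\ell(z_t)$.

Let $\phi(w)=w-\frac12(w-1)_+^2$ on $[0,2]$, and $\phi(w)=\frac32$ for $w\ge2$. This function is nondecreasing, satisfies $\phi(w)\le w$, and has a 1-Lipschitz derivative $\dot\phi$. For $w\le2$, conditionally on the past and $z_t$,
$$\mathbb E\phi(w\xi_t)\ge\phi(w)-\tfrac12\big(w\dot\phi(w)+w^2\big)\ell(z_t)\ge\phi(w)-2\ell(z_t).$$
The outer inequality extends to $w>2$, because $\phi(w\xi_t)\ge\phi(2\xi_t)$ and $\phi(w)=\phi(2)$. The first play of a pair in $\mathcal R$ lowers $\phi(Z)$ by at most $3/2$, after which it stays zero. Since $\mathbb EZ_k\ge\mathbb E\phi(Z_k)$ and $\phi(Z_0)=1$,
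$$H_k^2\le4\,\mathbb E\sum_{t\le k}\ell(z_t)\mathbf 1\{z_t\notin\mathcal R\}+3\,\mathbb P(\exists t\le k:z_t\in\mathcal R).$$
Average over the length $k=\zeta$ of a $T$-run, and use (8). This gives
$$\mathbb EH_\zeta^2\le4\eta(u).\tag{9}$$
The distance $H_k$ is nondecreasing in $k$, and $\mathbb P(\zeta\ge T)\ge1/e$. So $H_T^2\le4e\,\eta(u)\le16\,\eta(u)$.

**Part 2.** Again use $\mathbb P(\zeta\ge T)\ge1/e$. Within $T$ steps, a pair $z$ is played with probability at most $ef(u,s)$, and at most $ef(u,s)g(z)$ times in expectation. The pairs in $\mathcal R$ thus contribute at most $eT\sum_{z\in\mathcal R}f(u,s)$. For the other pairs, use
$$|\bar r(z)-\bar r'(z)|\le\frac{T\beta}{N(z)}+\frac1{4T}.$$
By (8), the total is at most $eT\eta(u)+1/4$.

**Part 3.** By monotonicity of $H_k$, (9) also holds for a $\tau$-run. Its left side is the squared Hellinger distance between the two laws of the whole run.

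For $x\in\{\tau,T\}$, count the times at which an $x$-run of $\sigma$ from $u$ is in $u$, including its initial and final times. This count is geometric with mean $G_x^\sigma(u,u)/\gamma_x$. By data processing, its two laws have $H^2\le4/50$.

Two geometric laws with parameters $p,p'$ satisfy
$$1-\frac{H^2}2=\frac{\sqrt{pp'}}{1-\sqrt{(1-p)(1-p')}}\le\frac{2\sqrt{pp'}}{p+p'}.$$
If their means differed by a factor of at least two, we would have $H^2\ge2-4\sqrt2/3>0.11$. So each of $G_T^\sigma(u,u)$ and $G_\tau^\sigma(u,u)$ changes by a factor less than two, and the claim follows. ∎

## Appendix D. Bound on the Regret of One Epoch

*Proof of Lemma 5.* Write $\eta=\eta(o)$ and $\bar H=4\sqrt\eta$. Let $\mathcal M'$ be the MDP chosen by PLAN. Let $\alpha^*$ follow the true optimal policy $\pi_{\mathcal M}$, except that it parks in step $t$ if it has not yet left $o$.

Since $\mathcal M\in\mathscr C$, the minimality of $t(\mathcal M')$ implies that $\pi_{\mathcal M}$ leaves within $t-1$ steps with probability less than $q$. Hence
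$$\mathbb P^{\alpha^*}(E)\le q,\qquad\mathbb P'^{\alpha}(E)\le q.\tag{10}$$
Parking in step $t$ loses at most $V_{h-t+1}(o)-V_{h-t}(o)\le1$, in either MDP. So $F(\alpha^*)\ge V_h(o)-1$ and $F'(\alpha)\ge V'_h(o)-1\ge F'(\alpha^*)-1$.

Put $\Phi=F-V_{h-t}(o)$ and $\Phi'=F'-V'_{h-t}(o)$. The last two inequalities give
$$V_h(o)-F(\alpha)\le2+|\Phi(\alpha^*)-\Phi'(\alpha^*)|+|\Phi(\alpha)-\Phi'(\alpha)|.\tag{11}$$

Fix $\pi\in\{\alpha,\alpha^*\}$. Then $\Phi(\pi)=\mathbb EY$, where
$$Y=\sum_{k\le t}\bar r(z_k)+\mathbf 1_E\Big(\sum_{t<k\le h}\bar r(z_k)-V_{h-t}(o)\Big).$$
Likewise $\Phi'(\pi)=\mathbb E'Y'$, where $Y'$ uses $\bar r'$ and $V'$. By Lemma 4, $|\sqrt{\mathbb P(E)}-\sqrt{\mathbb P'(E)}|\le\bar H$. By (10), both square roots are therefore at most $\sqrt q+\bar H$.

**Changing the rewards and values.** Total variation distance is at most Hellinger distance. Applying Lemma 4 to the optimal policies of both MDPs gives $|V_{h-t}(o)-V'_{h-t}(o)|\le3T\eta+1+T\bar H$. Since $\mathbb P(E)\le\min\{1,\sqrt q+\bar H\}$,
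$$\mathbb E|Y-Y'|\le6T\eta+2+T\bar H(\sqrt q+\bar H).$$

**Changing the law.** On $E^c$, the first $t-1$ state–action pairs form a fixed sequence. Let $r_0\in[0,t-1]$ be the sum of $\bar r'$ along it. The variable $Y'-r_0-\mathbf 1_{E^c}\bar r'(z_t)$ vanishes on $E^c$ and has absolute value at most $T$. By Cauchy–Schwarz,
$$\begin{aligned}|\mathbb EY'-\mathbb E'Y'|&\le1+T\sum_{\omega\in E}|\mathbb P(\omega)-\mathbb P'(\omega)|\\&\le1+T\bar H\big(\sqrt{\mathbb P(E)}+\sqrt{\mathbb P'(E)}\big)\le1+2T\bar H(\sqrt q+\bar H).\end{aligned}$$

Together these bounds give $|\Phi(\pi)-\Phi'(\pi)|\le3+54T\eta+12T\sqrt{q\eta}$. Substituting into (11) proves the lemma. ∎

## Appendix E. Proof of the Decay of Uncertainty

Call a state $b$ *$m$-served* if, for every $z=(s,a)$,
$$y^{\sigma_z}(b)\,G_\tau^{\sigma_z}(b,s)\,\varepsilon(z)\le8\beta A^S/m.$$
This property persists as data accumulate. Suppose that $o\in B$, $|B|\le2$, and every state of $B$ is $m$-served. Since $\eta(o)=\sum_zG_T^{\sigma_z}(o,s)\varepsilon(z)$, Lemma 2 and (1) give
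$$\eta(o)\le\frac{128S^2\iota A^{S+1}K^{S+1-|B|}}m\le\frac{n}{75000\,S^2\,m\,K^{|B|}}.\tag{12}$$

**Lemma 7.** Suppose that, given the past, $n_0$ agents act independently. Suppose that for every $\sigma$, each of them makes a trip from $b$ with policy $\sigma$ with probability at least $m\,y^\sigma(b)/(n_0A^S)$. Then, with probability at least $1-SAe^{-\iota}$, either some run is longer than $W$ or $b$ is $m$-served after the next round.

*Proof.* Fix $z=(s,a)$. Put $\sigma=\sigma_z$, $w=y^\sigma(b)G_\tau^\sigma(b,s)$ and $\mu=\mu^\sigma(s)$. Since $\gamma_\tau\ge1/2$, we have $\mu\le2G_T^\sigma(s,s)=2g(z)$.

A $\tau$-run of $\sigma$ from $b$ plays $z$ with probability $G_\tau^\sigma(b,s)/\mu$. Given that it does, (7) shows that it plays $z$ at least $\mu/2$ times with probability at least $1/2$. The number of agents whose runs play $z$ this often is a sum of independent indicators, with mean at least $\lambda=mw/(2\mu A^S)$.

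If $\lambda\ge8\iota$, this number is at least $\lambda/2$ with probability at least $1-e^{-\iota}$. If all runs are fully recorded, then $N(z)\ge\lambda\mu/4=mw/(8A^S)$. Hence $w\beta/N(z)\le8\beta A^S/m$.

If $\lambda<8\iota$, then
$$w/g(z)\le2w/\mu=4\lambda A^S/m\le8\beta A^S/m.$$
A union bound over $z$ completes the proof. ∎

*Proof of Lemma 6.* We proceed round by round. At each round we condition on a past in which no exceptional event has occurred, including those of Lemma 3.

**First round.** By Lemma 1, an agent of team 1 makes its trip with probability at least $1/K\ge y^\sigma(o)/K$. By Lemma 7, $o$ becomes $(n/K)$-served. Then (12), with $B=\{o\}$, gives $\eta(o)\le1/(75000S^2)$.

**Second round.** By part 3 of Lemma 4, an agent of team 2 makes its trip with probability at least $y^\sigma(o)/4$. So $o$ becomes $(n/4)$-served, and (12) gives (5) for $j=1$.

**Epoch $j\le J$.** Assume that (5) holds at its start, and that at most $\frac92n\sum_{l<j}q_l$ agents of team 3 have left. Since $\sum_{l\le J}q_l<1/16$, at least $n/2$ of them remain.

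If PLAN finds an infinite minimum, this is the last epoch and there is nothing more to prove. Otherwise $\alpha_j$ leaves $o$ within $t_j$ steps with probability exactly $q_j$ in the chosen MDP. Let $p$ be the same probability in the true MDP. As $Kq_j\ge1$, (5) gives $\eta(o)\le q_j/(1000S)$. By Lemma 4, $|\sqrt p-\sqrt{q_j}|\le\sqrt{q_j}/2$, and so
$$q_j/4\le p\le9q_j/4.$$
By (1), $nq_j\ge2\iota$. The Chernoff bound then shows that at most $\frac92nq_j$ agents of team 3 leave in this epoch, except with probability $e^{-\iota}$.

Some state $v\ne o$, determined by the past, is the first state reached on leaving within $t_j$ steps with probability at least $q_j/(4S)$. Hence $f(o,v)\ge q_j/(4eS)$. By (3), $\eta(v)\le4e/1000<1/50$. By part 3 of Lemma 4, a call of PROBE$(v)$ that draws $\sigma$ leads to a trip with probability at least $y^\sigma(v)/4$.

Lemma 7 therefore applies to the remaining agents of team 3, with $b=v$ and $m=nq_j/(32S)$. The state $o$ is also $m$-served, because $m\le n/4$. Now (12), with $B=\{o,v\}$, gives
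$$\eta(o)\le\frac{32}{75000\,SK^2q_j}\le\frac1{1000\,SK^2q_{j+1}}.$$
This completes the induction. The exceptional events have total probability at most $M^{-2}+(J+2)(SA+1)e^{-\iota}\le1/M$. ∎

## Appendix F. Proof of the Lower Bound

*Proof of Theorem 4.* Let $k=S-2$ and
$$\lambda=\frac{32k}T,\qquad x=\max\Big\{\frac kT,\frac{M^{-1/(S+1)}}{32e}\Big\}\le\frac1{32},\qquad\theta_+=\frac1{8T},\qquad\theta_-=\frac{1+x}{8T}.$$
We define two MDPs $\mathcal M_+$ and $\mathcal M_-$ on the states $o,c_1,\dots,c_{k+1}$:

- In $c_j$ with $j\le k$, every action pays $0$. It moves to $c_{j+1}$ with probability $\lambda$ and otherwise stays.
- In $c_{k+1}$, every action pays $1$. It moves to $c_1$ with probability $\theta_\pm$ and otherwise stays.
- In $o$, parking pays $1-\nu$, with $\nu$ fixed below. Every other action has the reward and next-state law of $c_1$.

Let $L_\pm(h)$ be the expected number of unrewarded steps among the first $h$ steps from $c_1$. Set
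$$\nu=\frac{L_+(T)+L_-(T)}{2T},\qquad\Gamma=\frac{L_-(T)-L_+(T)}2,\qquad\psi_\pm(h)=\nu h-L_\pm(h).$$
An agent that parks for exactly $T-h$ steps has expected reward $(1-\nu)T+\psi_\pm(h)$. Its regret is thus $\max_{h'}\psi_\pm(h')-\psi_\pm(h)\ge0$. Note that $\psi_\pm(0)=0$ and $\psi_\pm(T)=\pm\Gamma$.

**1. Delay is costly.** Let $X$ be the passage time from $c_1$ to $c_{k+1}$. It is a sum of $k$ independent geometric variables, with $\mathbb EX=T/32$ and $\mathbb EX^2\le2(\mathbb EX)^2=T^2/512$. Since $\min\{X,T/2\}\ge X-X^2/(2T)$,
$$\mathbb E\min\{X,T/2\}\ge\frac{31T}{1024}.\tag{13}$$
Since $\theta_\pm\le1/(4T)$, we also have $L_\pm(T)\le(1+\theta_\pm T)\mathbb EX\le40T/1024$. Hence $31/1024\le\nu\le40/1024$.

For $h\le T/2$, concavity and (13) give $L_\pm(h)\ge\mathbb E\min\{X,h\}\ge62h/1024$. So
$$\psi_\pm(h)\le0\qquad(h\le T/2).\tag{14}$$
A step after time $T/2$ is unrewarded only if it lies in the first passage or in a later one. This has probability at most $\mathbb P(X\ge T/2)+\theta_\pm\mathbb EX\le16/1024$. So
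$$\psi_\pm(T)-\psi_\pm(h)\ge(T-h)/70\qquad(h\ge T/2).\tag{15}$$

**2. The two MDPs have different values.** Let $X_0,X_1,\dots$ be copies of $X$, and let $U_1,U_2,\dots$ be uniform on $[0,1]$, all independent. Couple the two chains from $c_1$ by placing the $j$-th rewarded step at time
$$X_0+j+\sum_{1\le i<j}X_i\mathbf 1\{U_i<\theta_\pm\}.$$
Then the $+$ chain always earns at least as much as the $-$ chain.

Consider the event that $X_0\le T/4$, that $U_i\ge\theta_+$ for all $i\le T$, and that $U_i<\theta_-$ for some $i\le T/4$. Since $\lfloor T/4\rfloor\ge T/5$, its probability is at least $(7/8)^2(1-e^{-x/40})\ge(7/8)^2x/41$. On this event, with $i$ the first such index, the two rewards differ by at least $\min\{X_i,T/2\}$. By (13),
$$\Gamma\ge xT/4000.$$

Let $t_0=\lfloor xT\rfloor$, and let $E_i$ be the event that agent $i$ leaves $o$ in one of the first $t_0+1$ steps. In $\mathcal M_-$, on $E_i$, we have $h\ge T/2$, so by (15) the regret of the agent is at least $\Gamma$. In $\mathcal M_+$, on $E_i^c$, we have $T-h\ge xT$, so by (14) and (15) its regret is at least $\min\{\Gamma,xT/70\}$. Therefore
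$$\Delta(\mathcal M_+,\mathscr A,T)+\Delta(\mathcal M_-,\mathscr A,T)\ge\frac{xT}{4000}\sum_{i=1}^M\big(\mathbb P_+(E_i^c)+\mathbb P_-(E_i)\big).\tag{16}$$

**3. The two MDPs cannot be told apart in time.** Each $E_i$ is determined by the joint history of the first $t_0$ steps and the randomness of the algorithm. Let $\mathrm{KL}$ be the divergence between the two laws of these data. By the chain rule, it is the expected number of steps played in $c_{k+1}$ by time $t_0$ in $\mathcal M_+$, multiplied by
$$\mathrm{kl}(\theta_+,\theta_-)\le\frac{(\theta_--\theta_+)^2}{\theta_-(1-\theta_-)}\le\frac{x^2}{4T}.$$

If $x=k/T$, no agent plays in $c_{k+1}$ during the first $t_0=k$ steps, so $\mathrm{KL}=0$. Otherwise, generate the advances with one Bernoulli$(\lambda)$ coin per agent and time step. To reach $c_{k+1}$ by time $t_0$, an agent needs $k$ successes among its first $t_0$ coins. This has probability at most $\binom{t_0}k\lambda^k\le(32ex)^k$. Since $k+3=S+1$,
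$$\mathrm{KL}\le M\cdot xT\cdot(32ex)^k\cdot\frac{x^2}{4T}\le\frac{M(32ex)^{S+1}}4=\frac14.$$

By Pinsker's inequality, each summand in (16) is at least $1/2$. So one of the two MDPs has regret at least $MxT/16000$. The definition of $x$ and the bound $k\ge S/3$ complete the proof. ∎
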